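# A Back Substitution Proof of the T-Sketching Error Bound for Third Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bound of Qi and Yu on the expected error of T-sketching. Eliminating one unknown from a least-squares problem with $l$ Gaussian equations multiplies the expected squared error by at most $(l-1)/(l-2)$. These factors telescope, and they produce both constants in the bound. The only inverse moment needed is that of a scalar chi-square variable. We also show that the standard normal test tensors in the theorem cannot be replaced by tensors with a single Gaussian frontal slice.

## 1 Introduction

Let $\mathcal A\in\mathbb R^{m\times n\times p}$ be given, together with sketch sizes $k\le m$ and $l$. Let $\mathcal B\in\mathbb R^{n\times k\times p}$ and $\mathcal C\in\mathbb R^{l\times m\times p}$ be independent standard normal tensors, and let $*$ be the T-product. The T-sketching method of Qi and Yu [9] has three steps.

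1. Record $\mathcal Y=\mathcal A*\mathcal B$ and $\mathcal W=\mathcal C*\mathcal A$.

2. Factor $\mathcal Y=\mathcal Q*\mathcal R$, with $\mathcal Q\in\mathbb R^{m\times k\times p}$ and $\mathcal Q^\top*\mathcal Q=\mathcal I$.

3. Return
$$\hat{\mathcal A}=\mathcal Q*(\mathcal C*\mathcal Q)^\dagger*\mathcal W. \tag{1.1}$$

Their main result, Theorem 5.6 of [9], says that for $l>k+1$,
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+f(k,l))\min_{0\le\rho<k-1}(1+f(\rho,k))\,\tau_{\rho+1}^2(\mathcal A), \tag{1.2}$$
where $\rho$ is an integer, $f(s,t)=s/(t-s-1)$, and $\tau_{\rho+1}^2$ is the tail energy. We aim to derive (1.2) from a single scalar recursion.

Two points about the statement need attention.

1. The theorem draws the test tensors from the standard normal distribution, and we prove it under this hypothesis: all entries are independent $N(0,1)$. The algorithm listings and auxiliary results of [9] instead use tensors whose first frontal slice is standard normal and whose other slices vanish. For those tensors (1.2) is false, as we show in Section 5.

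2. The constants in (1.2) equal $\frac{l-1}{l-k-1}$ and $\frac{k-1}{k-\rho-1}$. In [9] they are also rewritten with both numerators equal to $k$. This is a slip. The rewritten expression tends to zero as $l\to\infty$, whereas for $p=1$ and $\mathcal A=I_{k+1}$ the error is at least one.

Section 2 passes to the Fourier domain. The recursion is in Section 3, and (1.2) follows in Section 4. Section 5 contains the counterexample and is not needed for the proof.

### 1.1 Related Works

**Matrix Sketching** The case $p=1$ of (1.2) is Theorem 4.3 of Tropp, Yurtsever, Udell and Cevher [11], whose proof is the model for [9]. Both papers quote Theorem 10.5 of Halko, Martinsson and Tropp [6] for the factor $1+f(\rho,k)$. A recent account of that theorem is in Section 4.4 of the survey [4]. Epperly and Webber [5] obtain the factor $1+f(k,l)$ from an exact formula for sketched least squares. They also prove a rank-dependent refinement of the matrix bound, which we do not pursue.

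The shortest earlier route to (1.2) that we know is to apply these matrix arguments to each Fourier slice. It has three ingredients:

1. deterministic error formulas involving $G_1^\dagger G_2$, where $G_1$ and $G_2$ are blocks of a rotated test matrix;

2. the second moment of a Gaussian matrix multiplied on both sides by fixed matrices;

3. the expected trace of an inverse Wishart matrix, both real and complex.

The induction in Section 3 replaces all three. It never inverts a Gram matrix or estimates a pseudo-inverse. We also use no Eckart-Young theorem and no result of [6, 9, 11].

**Sketched Least Squares** The reduction of low rank approximation to sketched regression, which we use in Section 4, is due to Sarlós [10] and, for two sketches, to Clarkson and Woodruff [3]. The statement of our Proposition 3.1 is also known; see [2], Theorem 2.1 of [5], and the appendix of [11]. Rotating one column of a Gaussian matrix onto a coordinate axis is the classical step behind the Bartlett decomposition [1, 12]. Our contribution is to apply this step directly to the least-squares residual, so that the whole bound becomes a telescoping product.

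**Test Tensors** The T-product and T-SVD are due to Kilmer and Martin [7]. Test tensors with one real Gaussian slice come from [14]. Ma, Stöger and Zhu [8] use one complex Gaussian slice in their study of noisy sketches. The spectrum in our counterexample, a large singular value above a flat tail, is the extremal one from [5, 13]. We have not seen the counterexample itself elsewhere.

### 1.2 Notations

We write $\mathbb F$ for $\mathbb R$ or $\mathbb C$; over $\mathbb R$, "unitary" means orthogonal. The conjugate transpose and the pseudo-inverse of a matrix $M$ are $M^H$ and $M^\dagger$. Vectors carry the Euclidean norm.

A matrix is *Gaussian over $\mathbb R$* if its entries are independent $N(0,1)$. It is *Gaussian over $\mathbb C$* if the real and imaginary parts of its entries are independent $N(0,\frac12)$. Its distribution is unchanged when it is multiplied on either side by a fixed unitary matrix over the same field. For a Gaussian vector $g\in\mathbb F^l$ with $l\ge3$,
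$$\mathbb E\|g\|^{-2}=\int_0^\infty\mathbb E\,e^{-u\|g\|^2}du=\begin{cases}\int_0^\infty(1+2u)^{-l/2}du=\frac1{l-2},&\mathbb F=\mathbb R,\\[1mm] \int_0^\infty(1+u)^{-l}du=\frac1{l-1},&\mathbb F=\mathbb C.\end{cases} \tag{1.3}$$

## 2 T-Product Operations and Tail Energy

Let $A^{(1)},\dots,A^{(p)}$ be the frontal slices of $\mathcal A$. For each $p$th root of unity $\zeta$, the corresponding *Fourier slice* is
$$A_\zeta=\sum_{\nu=1}^p\zeta^{\nu-1}A^{(\nu)}.$$
The T-product, transpose and pseudo-inverse of tensors are defined by the same operations on their block circulant matrices. The unitary discrete Fourier transform makes these matrices block diagonal, with the Fourier slices as blocks [7]. Hence the three operations act on each Fourier slice as product, conjugate transpose and pseudo-inverse, and
$$\|\mathcal A\|_F^2=\frac1p\sum_\zeta\|A_\zeta\|_F^2. \tag{2.1}$$

Put $\mathbb F_\zeta=\mathbb R$ if $\zeta=\pm1$, and $\mathbb F_\zeta=\mathbb C$ otherwise. The $\zeta$-slice of a real tensor has entries in $\mathbb F_\zeta$. For a standard normal tensor, this slice is $\sqrt p$ times a Gaussian matrix over $\mathbb F_\zeta$. Indeed, its entries $z$ are independent centered normal variables with $\mathbb E|z|^2=p$, and $\mathbb Ez^2=\sum_\nu\zeta^{2(\nu-1)}=0$ when $\zeta\ne\pm1$.

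Let $\mathcal A=\mathcal U*\mathcal S*\mathcal V^\top$ be a T-SVD, that is, $\mathcal U$ and $\mathcal V$ are real orthogonal tensors and the frontal slices of $\mathcal S$ are diagonal. The T-singular values of [9] are the norms of the tubes $\mathcal S(i,i,:)$, arranged in decreasing order. The tail energy is
$$\tau_{\rho+1}^2(\mathcal A):=\sum_{i>\rho}\|\mathcal S(i,i,:)\|_F^2=\frac1p\sum_\zeta\sum_{i>\rho}|(S_\zeta)_{ii}|^2, \tag{2.2}$$
where the last equality is (2.1) for tubes. Our argument works for every T-SVD and does not use the ordering.

## 3 A Sketched Least-Squares Problem

We need one proposition.

**Proposition 3.1** *Suppose that $L$ is a $d$-dimensional subspace of $\mathbb F^m$, $a\in\mathbb F^m$, and $G\in\mathbb F^{l\times m}$ is Gaussian over $\mathbb F$, with $l>d+1$. Then almost surely a unique $r\in a+L$ minimizes $\|Gr\|$, and*
$$\mathbb E\|r\|^2\le\frac{l-1}{l-d-1}\operatorname{dist}(a,L)^2.$$
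*Equality holds if $\mathbb F=\mathbb R$.*

**Proof** We use induction on $d$. If $d=0$, then $r=a$.

Let $d\ge1$. After a fixed unitary change of basis, $L$ contains the first coordinate vector. Then
$$a+L=\mathbb F\times(a'+L'),\qquad \dim L'=d-1,\qquad \operatorname{dist}(a',L')=\operatorname{dist}(a,L).$$
Let $g$ be the first column of $G$. Choose a unitary matrix $H$, depending only on $g$, such that
$$HG=\begin{pmatrix}\|g\|&h^\top\\0&G'\end{pmatrix}.$$
Given $g$, the other columns of $G$ are still Gaussian after multiplication by $H$. Hence $g$, $h$ and $G'$ are independent and Gaussian. For $r=(r_1,r')$, we have
$$\|Gr\|^2=\big|\,\|g\|r_1+h^\top r'\big|^2+\|G'r'\|^2.$$
The coordinate $r_1$ is free. So at the minimum, $r'$ is the unique minimizer of $\|G'r'\|$ on $a'+L'$, and back substitution gives $r_1=-h^\top r'/\|g\|$. As $r'$ depends only on $G'$,
$$\mathbb E\|r\|^2=\big(1+\mathbb E\|g\|^{-2}\big)\,\mathbb E\|r'\|^2. \tag{3.1}$$
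By (1.3) and the induction hypothesis for $(d-1,l-1)$, this is at most
$$\frac{l-1}{l-2}\cdot\frac{l-2}{l-d-1}\operatorname{dist}(a,L)^2,$$
with equality over $\mathbb R$. $\Box$

Let the columns of $U$ be an orthonormal basis of $L$. Since $(GU)^\dagger Ga$ is a least-squares solution of $GUx=Ga$, the minimizer is $r=a-U(GU)^\dagger Ga$. Summing over the columns $a$ of a fixed matrix $M$ over $\mathbb F$, we get
$$\mathbb E\|M-U(GU)^\dagger GM\|_F^2\le(1+f(d,l))\,\|M-UU^HM\|_F^2. \tag{3.2}$$
Rescaling $G$ does not change the left side.

## 4 The Expected Frobenius-Norm Error

We now apply (3.2) once to the columns and once to the rows of each Fourier slice.

**Theorem 4.1** *Let $\mathcal A\in\mathbb R^{m\times n\times p}$ and $l>k+1$. Let $\mathcal B\in\mathbb R^{n\times k\times p}$ and $\mathcal C\in\mathbb R^{l\times m\times p}$ be independent standard normal tensors. Then the tensor $\hat{\mathcal A}$ in (1.1) satisfies*
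$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+f(k,l))\min_{0\le\rho<k-1}(1+f(\rho,k))\,\tau_{\rho+1}^2(\mathcal A).$$

**Proof** Fix $\rho<k-1$. We may assume $\rho\le n$, since the tail energy already vanishes at $\rho=n$. Fix $\zeta$, work over $\mathbb F_\zeta$, and write $A,\hat A,B,C,Q$ for the $\zeta$-slices. Thus $\hat A=Q(CQ)^\dagger CA$. The columns of $Q$ are orthonormal, and their span contains the range of $AB$. Let $V$ consist of the first $\rho$ columns of $V_\zeta$.

The matrix $C$ is independent of $Q$. Conditioning on $Q$ and using (3.2) with $(G,U,M)=(C,Q,A)$, we obtain
$$\mathbb E\|A-\hat A\|_F^2\le(1+f(k,l))\,\mathbb E\|A-QQ^HA\|_F^2.$$
Among matrices with columns in the range of $Q$, the closest to $A$ is $QQ^HA$. Another such matrix is $AB(V^HB)^\dagger V^H$. Therefore
$$\mathbb E\|A-QQ^HA\|_F^2\le\mathbb E\|A-AB(V^HB)^\dagger V^H\|_F^2\le(1+f(\rho,k))\,\|A-AVV^H\|_F^2,$$
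where the last step is (3.2) with $(G,U,M)=(B^H,V,A^H)$, after taking conjugate transposes.

Finally, $\|A-AVV^H\|_F^2=\sum_{i>\rho}|(S_\zeta)_{ii}|^2$. Combine the two inequalities and average over $\zeta$, using (2.1) and (2.2). $\Box$

The proof needs neither full rank of $\mathcal Y$ nor independence between different Fourier slices. Thus two independent real Gaussian matrices $G_1,G_2$ per test tensor are enough: use $G_1$ at $\zeta=\pm1$, and $G_1\pm\mathrm iG_2$ at each conjugate pair of roots.

## 5 Test Tensors with One Gaussian Slice

Suppose now that only the first frontal slices $B$ and $C$ of the test tensors are standard normal, and that the others vanish, as in Definition 2.2 of [9]. Then all their Fourier slices equal the real matrices $B$ and $C$. For $p\le2$ every $\mathbb F_\zeta$ is $\mathbb R$, and the proof above applies unchanged.

For larger $p$, the slices of $\mathcal A$ may be complex. A real Gaussian matrix is not invariant under complex unitary matrices, so the independence asserted in the proof of Proposition 5.5 of [9] can fail. The bound itself can fail too.

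**Proposition 5.1** *Let $p=4$, $k=5$ and $l=9$. For independent test tensors with one Gaussian slice, there is a real tensor $\mathcal A$ that violates (1.2).*

**Proof** Take $\sigma\ge1$, $N\ge9$ and $m=n=N+1$. Let
$$A^{(1)}=\operatorname{diag}(0,N^{-1/2}I_N),\qquad A^{(2)}=\operatorname{diag}(\sigma,0,\dots,0),\qquad A^{(3)}=A^{(4)}=0.$$
Then $A_\zeta=\operatorname{diag}(\zeta\sigma,N^{-1/2}I_N)$. There is a T-SVD with $U_\zeta=\operatorname{diag}(\zeta,I_N)$ and $V_\zeta=I$, in which the only nonzero frontal slice of $\mathcal S$ is $S^{(1)}=\operatorname{diag}(\sigma,N^{-1/2}I_N)$. Hence $\tau_2^2(\mathcal A)=1$. Taking $\rho=1$, the right side of (1.2) is at most $\frac83\cdot\frac43=\frac{32}9$. We show that the expected error can exceed this number.

*Step 1. The range of the sketch.* Let $e$ be the first coordinate vector and $g^\top$ the first row of $B$. Multiply $B$ on the right by an orthogonal matrix, depending only on $g$, that turns this row into $(\|g\|,0,0,0,0)$. This shows that the range of $A_\zeta B$ is spanned by
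$$\zeta\sigma\|g\|e+h_1,\ h_2,\ h_3,\ h_4,\ h_5,$$
where the $\sqrt N h_i$ are real standard normal vectors in $e^\perp$, independent of each other and of $g$.

Let $L_0=\operatorname{span}(h_2,\dots,h_5)$. Write the component of $h_1$ orthogonal to $L_0$ as $\eta w$, with $\eta>0$ and $\|w\|=1$. Then $N\eta^2$ is chi-square with $N-4$ degrees of freedom. Almost surely, the range of $Q_\zeta$ is the orthogonal sum of $L_0$ and the line through
$$q=e+\zeta^{-1}\sqrt t\,w,\qquad\text{where}\quad t=\eta^2\mu/\sigma^2,\quad\mu=\|g\|^{-2}.$$

*Step 2. Eliminating the real directions.* Condition on $B$. The derivation of (3.1) remains valid for real $G$ and complex $L$ and $a$, provided the eliminated unit vector of $L$ is real. Indeed, both changes of basis are then real, and $\mathbb E_h|h^\top r'|^2=\|r'\|^2$ also holds for complex $r'$. Eliminating a real orthonormal basis of $L_0$ gives the factor $\frac87\cdot\frac76\cdot\frac65\cdot\frac54=2$. Thus
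$$\mathbb E_C\|A_\zeta-\hat A_\zeta\|_F^2=2\,\mathbb E_G\|KPA_\zeta\|_F^2,\qquad K=I-\frac{q(Gq)^HG}{\|Gq\|^2},$$
where $P$ is the orthogonal projector onto $L_0^\perp$, and $G$ is a real Gaussian matrix with five rows acting on $L_0^\perp$.

Complete $e,w$ to a real orthonormal basis $e,w,z_1,\dots,z_{N-5}$ of $L_0^\perp$. Since $A_\zeta A_\zeta^H=\sigma^2ee^\top+N^{-1}(I-ee^\top)$, dropping the term for $w$ gives
$$\|KPA_\zeta\|_F^2\ge\sigma^2\|Ke\|^2+\frac1N\sum_{i=1}^{N-5}\|Kz_i\|^2.$$
Let $t\varphi(t)$ and $\psi(t)$ be the averages over the four roots $\zeta$ of $\mathbb E_G\|Ke\|^2$ and $\mathbb E_G\|Kz_i\|^2$, respectively. By orthogonal invariance they depend only on $t$. By (2.1),
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\ge2\,\mathbb E\big[\eta^2\mu\,\varphi(t)+(1-5/N)\,\psi(t)\big]. \tag{5.1}$$

*Step 3. The last direction.* For $\zeta=\pm1$, the vector $q$ is real, and the equality case of Proposition 3.1 gives
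$$\frac1t\,\mathbb E_G\|Ke\|^2=\frac4{3(1+t)},\qquad\mathbb E_G\|Kz_i\|^2=\frac43. \tag{5.2}$$
For $\zeta=\pm\mathrm i$, write $q=e+\mathrm i\varepsilon w$ with $\varepsilon=\mp\sqrt t$. The vectors $x=Ge$, $y=Gw$ and $Gz_i$ are independent and standard normal in $\mathbb R^5$. We have $\|Gq\|^2=\|x\|^2+t\|y\|^2$ and
$$Ke=\frac{(t\|y\|^2+\mathrm i\varepsilon\,x^\top y)\,e-\mathrm i\varepsilon\,(\|x\|^2-\mathrm i\varepsilon\,x^\top y)\,w}{\|x\|^2+t\|y\|^2}.$$
Put $s=\|y\|^2/\|x\|^2$. Given $\|x\|$ and $\|y\|$, the mean of $(x^\top y)^2$ is $\|x\|^2\|y\|^2/5$. Also $z_i\perp q$ and $\|q\|^2=1+t$. Hence
$$\frac1t\,\mathbb E_G\|Ke\|^2=\mathbb E\frac{1+ts^2+(1+t)s/5}{(1+ts)^2},\qquad\mathbb E_G\|Kz_i\|^2=1+\mathbb E\frac{1+t}{\|x\|^2(1+ts)}. \tag{5.3}$$

In dimension five,
$$\mathbb E\|x\|^2=5,\qquad\mathbb E\|x\|^4=35,\qquad\mathbb E\|x\|^{-2}=\mathbb E\|x\|^{-4}=\tfrac13.$$
So $\mathbb Es=\frac53$ and $\mathbb Es^2=\frac{35}3$. For all $t\ge0$, the $t$-derivatives of the two integrands in (5.3) are bounded in modulus by the integrable variables $3(s+s^2)$ and $(1+s)/\|x\|^2$. We may therefore differentiate under the expectation. At $t=0$, both right sides in (5.3) equal $\frac43$, and their right derivatives are
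$$\mathbb E\frac{3s^2-9s}5=4\qquad\text{and}\qquad\mathbb E\frac{1-s}{\|x\|^2}=-\frac43.$$
Averaging with (5.2), we see that $\varphi$ and $\psi$ are nonnegative and Lipschitz on $[0,\infty)$, with
$$\varphi(0)=\psi(0)=\tfrac43,\qquad\varphi'(0)=\tfrac43,\qquad\psi'(0)=-\tfrac23.$$

*Step 4. Choice of $\sigma$ and $N$.* Put $\delta=\sigma^{-2}$. As $N\to\infty$, we have $\eta^2\to1$ in probability. Fatou's lemma and (5.1) give
$$\liminf_{N\to\infty}\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2\ge J(\delta):=2\,\mathbb E\big[\mu\varphi(\delta\mu)+\psi(\delta\mu)\big].$$
Here $\mathbb E\mu=\mathbb E\mu^2=\frac13$, so $J(0)=\frac{32}9$. The difference quotients of the integrand are bounded by a constant times $\mu^2+\mu$. By dominated convergence, the right derivative of $J$ at zero is
$$J'(0)=2\Big(\frac43\cdot\frac13-\frac23\cdot\frac13\Big)=\frac49>0.$$
Choose $\sigma$ so large that $J(\sigma^{-2})>\frac{32}9$. Then (1.2) fails for all sufficiently large $N$. $\Box$
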